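\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{aproposition}{Proposition}
\renewcommand{\theaproposition}{A.\arabic{aproposition}}
\newenvironment{proof}[1][Proof]{{\noindent\bf #1:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\NK}{\mathcal{N}_{\mathcal{K}}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ox}{\overline{x}}
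\newcommand{\ol}{\overline{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The weakest second-order condition for fast local convergence
in conic programming with degenerate solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noncriticality of a Lagrange multiplier and strong calmness of the KKT solution
mapping are the usual routes to fast local convergence when multipliers are not
unique. We determine how much of them is needed. Call a primal direction
reversible if it comes from a whole line of solutions of the linearized KKT
system. For nonlinear, second-order cone and semidefinite programming, a
scale-invariant condition on the second-order data of a KKT point guarantees
quadratic convergence of some method if and only if it excludes nonzero
reversible directions. Otherwise it does not guarantee even linear convergence
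of any method, whatever derivatives are used. The positive result holds for
every semialgebraic cone, as soon as no nonzero direction is reversible for all
multipliers. In particular, noncriticality alone suffices, although it does not
imply strong calmness. We also determine the local evaluation complexity of an
$\varepsilon$-KKT point. If the reversible directions form a space of dimension
$d$ and $p+1$ derivatives are bounded, it is $O(\log\log(1/\varepsilon))$ for
$d=0$ and of exact order $\varepsilon^{-d/p}$ for $d\ge1$.
\end{abstract}

\section{Introduction}\label{sec1}

Let $\K$ be a closed convex cone in a Euclidean space $\Y$, and let $\X$ be
another Euclidean space. With a $C^\infty$ mapping $F=(f,g):\X\to\R\times\Y$ we
associate the problem
\begin{equation}\label{prob}
 \min_{x\in\X}\big\{f(x):\ g(x)\in\K\big\},
\end{equation}
the Lagrangian $L(x,\lambda):=f(x)+\ip{\lambda}{g(x)}$, and the KKT system
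\begin{equation}\label{KKT}
 \nabla_xL(x,\lambda)=0,\qquad \lambda\in\NK(g(x)),
\end{equation}
where $\NK$ is the normal cone mapping. We write $\M(x)$ for the set of
multipliers at $x$ and $\mathcal{X}_F:=\{x:\M(x)\ne\emptyset\}$ for the set of
stationary points. No constraint qualification is imposed. The cone $\K$ is
called \emph{standard} if it is a finite product of zero cones, half-lines,
second-order cones and positive semidefinite cones.

Fix $\ox\in\mathcal{X}_F$ and put
\[
 y:=g(\ox),\qquad A:=g'(\ox),\qquad H_\lambda:=\nabla^2_{xx}L(\ox,\lambda).
\]
For $\lambda\in\M(\ox)$, the linearization of \eqref{KKT} at $(\ox,\lambda)$ is
\begin{equation}\label{lin}
 H_\lambda\xi+A^*\eta=0,\qquad (A\xi,\eta)\in\mathcal{T}_{{\rm gph}\,\NK}(y,\lambda),
\end{equation}
where $\mathcal{T}$ denotes the contingent cone. The multiplier $\lambda$ is
\emph{noncritical} if every solution $(\xi,\eta)$ of \eqref{lin} has $\xi=0$.
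These solutions form a cone, and we shall be interested in the lines that it
contains.

\begin{definition}\label{def-rev}
A direction $\xi\in\X$ is reversible for $\lambda\in\M(\ox)$ if there is
$\eta\in\Y$ such that both $(\xi,\eta)$ and $(-\xi,-\eta)$ solve \eqref{lin}.
The set of such directions is denoted by $\D(\lambda)$.
\end{definition}

In nonlinear programming, $\xi$ is reversible exactly when it is orthogonal to
all active gradients and $H_\lambda\xi$ lies in the span of the gradients of
the equalities and of the inequalities with nonzero multipliers. Thus
$\D(\lambda)=\{0\}$ is the same as noncriticality for equality constraints. It
is strictly weaker in general; see Example \ref{ex1}.

\medskip

The assumptions used to prove fast convergence at degenerate solutions have been
weakened steadily. For nonlinear programs, the stabilized SQP method of Wright
\cite{Wr98} and Hager \cite{Ha99} was shown to converge superlinearly under the
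second-order sufficient condition at one multiplier \cite{FS10}, and under
noncriticality if there are only equalities \cite{IS12}. Other Newton-type
methods need only noncriticality in the presence of inequalities as well
\cite{FHIS16}. Behind these results is \emph{strong calmness}: when $(f,g)$ is
replaced by $(f-\ip{a}{\cdot},g-b)$, the KKT points near $(\ox,\ol)$ satisfy
\[
 \|x-\ox\|+{\rm dist}(\lambda,\M(\ox))=O(\|(a,b)\|).
\]
For $C^2$-cone reducible sets, Liu and Pan \cite{LP19} showed that strong
calmness is equivalent to the estimate for $x$, which they call pseudo-isolated
calmness, together with calmness of the multiplier mapping. They also showed
that it implies noncriticality. The converse fails in semidefinite programming
\cite{MS19}. Convergence theorems for Newton-type methods in that setting
typically combine a second-order assumption with a condition on the constraints
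or on the multiplier mapping \cite{MMS19,FDL24,BDFL26}.

On the negative side, critical multipliers are known to attract many Newton-type
iterations and to slow them down \cite{IS15}. Such results concern particular
algorithms. They leave open whether the slow convergence is unavoidable, and
where the weakening of assumptions has to stop.

\medskip

To pose this question precisely we need two notions. For a nonempty set
$\Lambda\subseteq\M(\ox)$, call
\[
 \dd:=\big(y,A,(\lambda,H_\lambda)_{\lambda\in\Lambda}\big)
\]
the \emph{datum} of $F$ at $\ox$ for $\Lambda$. When $\Lambda=\{\ol\}$ we speak
of the datum of the KKT point $(\ox,\ol)$. A \emph{constant rescaling} replaces
$(f,g)$ by $(f+\ip{\nu}{g},\Gamma g)$, where $\Gamma$ is an invertible linear
map with $\Gamma\K=\K$ and $\nu\in\K^\perp$. Examples are multiplying an
inequality by a positive number and adding a multiple of an equality constraint
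to the objective. The datum $(y,A,\lambda,H)$ then becomes
$(\Gamma y,\Gamma A,(\Gamma^*)^{-1}(\lambda-\nu),H)$.

\begin{definition}\label{def-cond}
A second-order condition is a set $\mathscr{C}$ of data of KKT points that is
invariant under constant rescalings.
\end{definition}

Noncriticality, the second-order sufficient condition at $\ol$, strict
complementarity, nondegeneracy and the (strict) Robinson constraint
qualification are all of this type, and so is any logical combination of them.

\begin{definition}\label{def-method}
A method is a rule which, given $(x^0,\lambda^0)$, generates points
$x^1,x^2,\ldots$, where $x^{k+1}$ is an arbitrary function of $(x^0,\lambda^0)$
and of the values and derivatives of all orders of $F$ at $x^0,\ldots,x^k$. Each
point counts as one evaluation. The error of the method is
\[
 e_k:=\min_{0\le l\le k}{\rm dist}(x^l,\mathcal{X}_F).
\]
A property of the method holds locally under $\mathscr{C}$ if, for every $F$ and
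every KKT point of $F$ with datum in $\mathscr{C}$, it holds for all
$(x^0,\lambda^0)$ in some neighborhood of that point.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Let $\K$ be standard. For a second-order condition $\mathscr{C}$, the following
are equivalent.
\begin{itemize}
\item[(a)] $\D(\ol)=\{0\}$ for every datum in $\mathscr{C}$.
\item[(b)] Some method that uses derivatives of order at most two converges
 R-quadratically to a stationary point, locally under $\mathscr{C}$.
\item[(c)] Some method satisfies $e_k<k^{-6}$ for infinitely many $k$, locally
 under $\mathscr{C}$.
\end{itemize}
The method in (b) can be taken to depend only on $\X$ and $\K$.
\end{theorem}

Hence $\D(\ol)=\{0\}$ is the weakest second-order condition under which a local
theorem of quadratic, superlinear or even linear convergence can be proved for
any method.

In Section \ref{sec3} we prove quadratic convergence for every semialgebraic
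cone, assuming only that no nonzero direction is reversible for \emph{all}
multipliers. This covers noncriticality without any calmness or closedness
assumption. It also covers the second-order sufficient condition in which the
multiplier may depend on the direction; for nonlinear programs satisfying the
Mangasarian--Fromovitz condition, superlinear convergence in that case is due to
Anitescu \cite{An02}. In Section \ref{sec4} we prove the lower bound, show that
superlinear convergence remains impossible at strict local minimizers, and find
the exact order of the evaluation complexity. To our knowledge, no necessary and
sufficient condition of this kind was known, even for nonlinear programming.

\medskip

The closest condition in the literature is that of Bao, Ding, Feng and Li
\cite{BDFL26}, who build on \cite{FDL24}. They study the injectivity of the
derivative of the semidefinite KKT mapping along a stratum of fixed inertia.
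This forces both components of a line of solutions of \eqref{lin} to vanish,
whereas we restrict only the primal component. They show that their condition is
necessary for the existence of a nonsingular generalized Jacobian.

Several of our tools have precedents. Regularizing a degenerate system by
identified rank information appears in \cite{IS04,Wr05}, and in the deflation of
polynomial systems \cite{LVZ06}. Stratifications of jet spaces and Sard's
theorem are customary in the study of generic problems \cite{JJT00,DIL16}; here
they are applied to every problem. Our hard instances use the hidden bumps of
information-based complexity \cite{NY83} and the idea behind the optimality of
bisection \cite{Si82,ST90}.

Two limits of scope should be kept in mind. First, we count evaluations of $F$.
The method in (b) uses polynomials that are computed once for given $\X$ and
$\K$, and we give no bound on their size. Second, the lower bounds concern
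guarantees based on second-order data. An individual problem may be easy for
other reasons, such as an error bound relative to a nonisolated solution set
\cite{YF01}.

\medskip

Throughout, $\mathbb{B}$ is the closed unit ball of $\X$, $\Pi_S$ is the
projection onto a closed convex set $S$, and $B^*$ and $B^\dagger$ are the
adjoint and the Moore--Penrose inverse of a linear map $B$. A sequence converges
R-quadratically to $x^*$ if $\limsup_k\|x^k-x^*\|^{1/2^k}<1$.

\section{Preliminaries}\label{sec2}

Let $\mathbb{J}:=\X\times\Y\times\mathcal{L}(\X,\Y)$, where $\mathcal{L}(\X,\Y)$
is the space of linear maps, and define
\[
 j(x):=(\nabla f(x),g(x),g'(x))\in\mathbb{J}.
\]
For a given bound $R>0$ on the multipliers, we measure stationarity by
\begin{equation}\label{res}
 r(x):=\min_{\|\lambda\|\le R}
 \big\|\big(\nabla_xL(x,\lambda),\ g(x)-\Pi_\K(g(x)+\lambda)\big)\big\|.
\end{equation}
This is a Lipschitz function of $j(x)$, with a constant depending only on $R$.
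It vanishes exactly when $x$ has a multiplier of norm at most $R$.

\medskip

The constant rescalings form a closed group $\mathcal{G}$ of invertible linear
maps
\[
 \Theta(t,z)=(t+\ip{\nu}{z},\Gamma z),\qquad (t,z)\in\R\times\Y,
\]
which acts on problems by $F\mapsto\Theta F$. Its Lie algebra consists of the
maps $U(t,z)=(\ip{\nu}{z},Tz)$ with $\nu\in\K^\perp$ and $T$ in the linear space
\[
 \mathfrak{g}:=\{T:\ e^{sT}\K=\K\ \text{for all}\ s\in\R\}.
\]
We write $U=(T,\nu)$. If $\mu\in\NK(z)$ and $\Theta\in\mathcal{G}$, then
\begin{equation}\label{max}
 \ip{(1,\mu)}{\Theta(t,z)}=t+\ip{\mu}{\Gamma z}\le t=\ip{(1,\mu)}{(t,z)}.
\end{equation}
Differentiating at $\Theta=I$ gives the well-known identity (see \cite{GT14})
\begin{equation}\label{lyap}
 \ip{\mu}{Tz}=0\qquad\text{for all}\ T\in\mathfrak{g}\ \text{and}\ \mu\in\NK(z).
\end{equation}

By a \emph{rescaling} we mean a $C^\infty$ map $\Theta:\X\to\mathcal{G}$, with
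components $\Gamma(x)$ and $\nu(x)$. It turns $F$ into the problem
$\Theta F:x\mapsto\Theta(x)F(x)$, which has the same feasible set and the same
objective on that set.

\begin{lemma}\label{lem-rescale}
Let $\Theta$ be a rescaling and $\dd$ the datum of $F$ at $\ox$ for $\Lambda$.
For each $\lambda\in\Lambda$, the vector
$\mu:=(\Gamma(\ox)^*)^{-1}(\lambda-\nu(\ox))$ is a multiplier of $\Theta F$ at
$\ox$. The datum of $\Theta F$ for these multipliers, denoted by $\Theta\dd$,
depends only on $\dd$ and on $\Theta(\ox),\Theta'(\ox),\Theta''(\ox)$, and the
dependence is smooth.
\end{lemma}
\begin{proof}
Clearly $\mu\in\NK(\Gamma(\ox)y)$. Put $\ell(x):=\nu(x)+\Gamma(x)^*\mu$, so that
$\ell(\ox)=\lambda$. The Lagrangian of $\Theta F$ at $\mu$ is
$L(x,\lambda)+\ip{\ell(x)-\lambda}{g(x)}$. The function
$\ip{\ell(x)}{y}=\ip{\mu}{\Gamma(x)y}$ is maximal at $\ox$, so the added term has
zero gradient there. Its Hessian form is
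$2\ip{\ell'(\ox)\xi}{A\xi}+\ip{\ell''(\ox)(\xi,\xi)}{y}$. Finally, the new
constraint mapping has value $\Gamma(\ox)y$ and derivative
$\xi\mapsto\Gamma(\ox)A\xi+(\Gamma'(\ox)\xi)y$.
\end{proof}

The following subspace governs the lower bounds:
\begin{equation}\label{E}
 \E(\Lambda):=\Big\{\xi\in\X:\ \exists\,(T,\nu)\in\mathfrak{g}\times\K^\perp
 \ \text{with}\ A\xi=Ty,\ \ H_\lambda\xi=A^*(T^*\lambda+\nu)\ \
 \forall\lambda\in\Lambda\Big\}.
\end{equation}

\begin{proposition}\label{prop-DE}
One always has $\E(\Lambda)\subseteq\bigcap_{\lambda\in\Lambda}\D(\lambda)$.
Equality holds in each of the following cases:
\begin{itemize}
\item[(a)] $\K=\{0\}$ and $\Lambda$ is arbitrary;
\item[(b)] $\K$ is standard and $\Lambda=\{\lambda\}$.
\end{itemize}
\end{proposition}
\begin{proof}
The curve $s\mapsto(e^{sT}y,e^{-sT^*}(\lambda-s\nu))$, $s\in\R$, lies in
${\rm gph}\,\NK$ and has velocity $(Ty,-T^*\lambda-\nu)$ at $s=0$. This gives the
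inclusion.

\medskip\noindent
{\bf(a)} Here $y=0$, $\K^\perp=\Y$, and $\mathfrak{g}$ contains all linear maps.
If $\xi$ lies in the intersection, then $A\xi=0$ and $H_\lambda\xi$ is in the
range of $A^*$ for all $\lambda\in\Lambda$. The map
$\lambda\mapsto(A^*)^\dagger H_\lambda\xi$ is affine, so it has the form
$T^*\lambda+\nu$. Hence $\xi\in\E(\Lambda)$.

\medskip\noindent
{\bf(b)} Let $\pm(z,\eta)\in\mathcal{T}_{{\rm gph}\,\NK}(y,\lambda)$. We must find
$(T,\nu)$ with $z=Ty$ and $\eta=-T^*\lambda-\nu$, and we may treat each factor of
$\K$ separately. Note that
\begin{equation}\label{twosided}
 \pm z\in\mathcal{T}_\K(y),\qquad \pm\eta\in\mathcal{T}_{\K^\circ}(\lambda),
\end{equation}
where $\K^\circ$ is the polar cone. For a zero cone take $T=0$ and $\nu=-\eta$.
In the other cases we take $\nu=0$.

\emph{The semidefinite cone, including the half-line.} We may assume that $y$ and
$\lambda$ are diagonal, with entries $y_i\ge0\ge\lambda_i$ and $y_i\lambda_i=0$.
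By \eqref{twosided}, $z_{ik}=0$ if $y_i=y_k=0$, and $\eta_{ik}=0$ if
$\lambda_i=\lambda_k=0$. Since the matrix product vanishes on ${\rm gph}\,\NK$,
we also have $z\lambda+y\eta=0$. Define
\[
 B_{ik}:=\frac{z_{ik}}{y_i+y_k}\ \ \text{if}\ y_k>0,\qquad
 B_{ik}:=-\frac{\eta_{ik}}{\lambda_i+\lambda_k}\ \ \text{if}\ \lambda_i<0,\qquad
 B_{ik}:=0\ \ \text{otherwise}.
\]
When the first two cases overlap, $y_i=\lambda_k=0$ and
$z_{ik}\lambda_i+y_k\eta_{ik}=0$, so the two formulas agree. Comparing entries
gives $By+yB^\top=z$ and $B^\top\lambda+\lambda B=-\eta$. The map
$T(Y):=BY+YB^\top$ belongs to $\mathfrak{g}$, because
$e^{sT}Y=e^{sB}Ye^{sB^\top}$, and it has the required properties.

\emph{The second-order cone.} Let $J:={\rm diag}(1,-1,\ldots,-1)$. The maps
$T=\alpha I+SJ$ with $\alpha\in\R$ and $S$ skew-symmetric belong to
$\mathfrak{g}$, and this family is closed under taking adjoints. For $y\ne0$ the
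vectors $SJy$ fill $(Jy)^\perp$. It follows that the vectors $Ty$ fill the
lineality space of $\mathcal{T}_\K(y)$, which is $\{0\}$, $(Jy)^\perp$ or the
whole space according as $y$ is zero, a nonzero boundary point or an interior
point. If $\lambda=0$, then $\eta=0$ by \eqref{twosided}, and we are done. The
case $y=0$ is symmetric.

If $y$ and $\lambda$ are both nonzero, the nearby points of ${\rm gph}\,\NK$ are
the pairs $(y',-\beta'Jy')$ with $y'$ on the boundary and $\beta'>0$. Thus
$\lambda=-\beta Jy$, $z\perp Jy$ and $\eta=-\beta Jz+\gamma Jy$ for some
$\beta>0$ and $\gamma\in\R$. Put $\alpha:=\gamma/(2\beta)$ and choose $S$ with
$SJy=z-\alpha y$. Then $Ty=z$ and $-T^*\lambda=-\beta Jz+2\alpha\beta Jy=\eta$.
\end{proof}

We end with the facts from real algebraic geometry that will be used; see
\cite[Sections 2.2, 2.8, 2.9, 3.3 and 9.6]{BCR98}. A Nash manifold is a
semialgebraic $C^\infty$ submanifold, and the empty set has dimension $-1$.

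\begin{lemma}\label{lem-rag}
\begin{itemize}
\item[(a)] Let $V$ be a real algebraic set of dimension $s\ge0$, and let the
 components of a polynomial map $P$ generate the ideal of $V$. The set
 ${\rm Reg}\,V$ of points that are nonsingular in dimension $s$ is a Nash
 manifold of dimension $s$, its tangent space at $v$ is $\ker P'(v)$, and
 $\dim(V\setminus{\rm Reg}\,V)<s$.
\item[(b)] A semialgebraic set is a finite union of Nash manifolds, and it has
 the same dimension as its Zariski closure.
\item[(c)] Let $\pi:Z\to S$ be a semialgebraic $C^\infty$ map between Nash
 manifolds. Its critical values, that is, the images of the points where its
 derivative is not onto, form a semialgebraic set of dimension less than
 $\dim S$.
\end{itemize}
\end{lemma}

\section{Quadratic convergence without reversible directions}\label{sec3}

In this section $\K$ is semialgebraic. The standard cones and the epigraph of the
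Ky Fan norm are examples. Our assumption on the stationary point $\ox$ is
\begin{equation}\label{joint}
 \bigcap_{\lambda\in\M(\ox)}\D(\lambda)=\{0\}.
\end{equation}
The KKT residual need not bound $\|x-\ox\|$ under \eqref{joint}. The idea is that
any degeneracy of the multipliers is itself a polynomial equation satisfied by
$j(\ox)$, and that these equations can be used to locate $\ox$. Put
$q:=\dim\mathbb{J}$ and
\[
 \mathcal{Z}:=\big\{((c,z,B),\lambda)\in\mathbb{J}\times\Y:\
 c+B^*\lambda=0,\ \lambda\in\NK(z)\big\}.
\]
This set is semialgebraic by the Tarski--Seidenberg theorem.

\begin{lemma}\label{lem-lift}
There are polynomial maps $P_0,\ldots,P_q$ on $\mathbb{J}$, depending only on
$\X$ and $\K$, with the following property. For every $v\in\mathbb{J}$ there is
an index $i$ such that $P_i(v)=0$ and, whenever $(v,\lambda)\in\mathcal{Z}$ and
$h\in\ker P_i'(v)$, there is a smooth curve $(v(t),\lambda(t))\in\mathcal{Z}$,
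defined for all small $|t|$, with
\[
 v(0)=v,\qquad \lambda(0)=\lambda,\qquad v'(0)=h.
\]
\end{lemma}
\begin{proof}
We construct algebraic sets $\mathbb{J}=V_0\supseteq V_1\supseteq\cdots$. Given
$V_i\ne\emptyset$, let the components of $P_i$ generate its ideal. Write
$\mathcal{Z}\cap({\rm Reg}\,V_i\times\Y)$ as a finite union of Nash manifolds
$Z_{ia}$. Let $V_{i+1}$ be the Zariski closure of the union of
$V_i\setminus{\rm Reg}\,V_i$ and the critical values of all the projections
$Z_{ia}\to{\rm Reg}\,V_i$. By Lemma \ref{lem-rag}, $\dim V_{i+1}<\dim V_i$. So the
empty set is reached after at most $q+1$ steps. Unused maps $P_i$ are set to
zero.

Given $v$, take the index with $v\in V_i\setminus V_{i+1}$. Then $P_i(v)=0$,
$v\in{\rm Reg}\,V_i$, and $\ker P_i'(v)$ is the tangent space of
${\rm Reg}\,V_i$ at $v$. Any point $(v,\lambda)\in\mathcal{Z}$ lies in some
$Z_{ia}$. Since $v$ is not a critical value, each $h\in\ker P_i'(v)$ is the
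projection of a tangent vector to $Z_{ia}$ at $(v,\lambda)$. A curve in $Z_{ia}$
with this velocity has the required properties.
\end{proof}

\begin{theorem}\label{thm-reg}
Let $\ox$ be a stationary point satisfying \eqref{joint}, and put
$\Phi_i:=P_i\circ j$. For some $i\in\{0,\ldots,q\}$, $\Phi_i(\ox)=0$ and
$\Phi_i'(\ox)$ is injective. In particular, there is $\kappa>0$ with
\[
 \|x-\ox\|\le\kappa\,\big\|P_i(\nabla f(x),g(x),g'(x))\big\|
 \qquad\text{for all $x$ near $\ox$}.
\]
\end{theorem}
\begin{proof}
Take the index given by Lemma \ref{lem-lift} for $v=j(\ox)$. Suppose that
$\Phi_i'(\ox)\xi=0$. Then
\[
 h:=j'(\ox)\xi=(\nabla^2f(\ox)\xi,\ A\xi,\ g''(\ox)\xi)\in\ker P_i'(v).
\]
Fix any $\lambda\in\M(\ox)$, let $((c(t),z(t),B(t)),\lambda(t))$ be the curve
provided by the lemma, and put $\eta:=\lambda'(0)$. Differentiating
$c(t)+B(t)^*\lambda(t)=0$ gives $H_\lambda\xi+A^*\eta=0$. Since
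$(z(t),\lambda(t))\in{\rm gph}\,\NK$ for $t$ of both signs, both vectors
$\pm(A\xi,\eta)$ are tangent to ${\rm gph}\,\NK$. Thus $\xi\in\D(\lambda)$. As
$\lambda$ was arbitrary, \eqref{joint} yields $\xi=0$. The error bound follows
from Taylor's formula.
\end{proof}

The right index is not known in advance, but it can be found by trial. Denote the
Gauss--Newton map of $\Phi_i$ by $G_i(x):=x-\Phi_i'(x)^\dagger\Phi_i(x)$.

\medskip\noindent
{\bf Algorithm 1.} Given $(x^0,\lambda^0)$, use $R:=\|\lambda^0\|+1$ in
\eqref{res} and compute $s_i:=\|G_i(x^0)-x^0\|$ for $i=0,\ldots,q$. Try the
indices in order of nondecreasing $s_i$. For the current index, set $z^0:=x^0$
and, for $l=0,1,\ldots$, compute $z^{l+1}:=G_i(z^l)$ and test whether
\begin{equation}\label{test}
 \|z^{l+1}-z^l\|\le2^{1-2^l}s_i\qquad\text{and}\qquad r(z^l)\le2^{1-2^l}.
\end{equation}
If the test fails, restart from $x^0$ with the next index. Stop if no index is
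left.

\medskip
The algorithm evaluates $F,F',F''$ once at each point $z^l$. It does not update a
multiplier estimate.

\begin{theorem}\label{thm-alg}
Let $\ox$ satisfy \eqref{joint} and let $\ol\in\M(\ox)$. There is $\delta>0$ such
that the following holds whenever $\|x^0-\ox\|\le\delta$ and
$\|\lambda^0-\ol\|\le1$. Algorithm 1 restarts at most $q$ times and converges
R-quadratically to a stationary point $x^*$ with
\[
 \|x^*-\ox\|\le4\|x^0-\ox\|.
\]
For each $\varepsilon\in(0,1)$ it finds a point with $r(x)\le\varepsilon$ within
$1+(q+1)\lceil\log_2\log_2(2/\varepsilon)\rceil$ evaluations.
\end{theorem}
\begin{proof}
Let $i$ be the index from Theorem \ref{thm-reg}. For $x$ near $\ox$ the map
$\Phi_i'(x)$ is injective, so
\[
 \|G_i(x)-\ox\|=\big\|\Phi_i'(x)^\dagger[\Phi_i'(x)(x-\ox)-\Phi_i(x)]\big\|
 \le C\|x-\ox\|^2.
\]
Since $\|\ol\|\le R$, we may also assume that $r(x)\le C\|x-\ox\|$ near $\ox$.
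Choose $\delta\le1/(8C)$ so small that both estimates hold for
$\|x-\ox\|\le\delta$, and put $\rho:=\|x^0-\ox\|$.

The run with index $i$ satisfies $\|z^l-\ox\|\le8^{1-2^l}\rho$ and
$\frac78\rho\le s_i\le\frac98\rho$. Hence the second inequality in \eqref{test}
holds for all $l$. The first is an equality for $l=0$, and for $l\ge1$ it follows
from
\[
 \|z^{l+1}-z^l\|\le\tfrac98\|z^l-\ox\|\le\tfrac97\,8^{1-2^l}s_i\le2^{1-2^l}s_i.
\]
This run therefore never fails. Consequently the algorithm settles on a run that
never fails and has an index $i'$ with $s_{i'}\le s_i$. By \eqref{test}, that run
converges to a point $x^*$ with $r(x^*)=0$ and
$\|z^l-x^*\|\le2^{2-2^l}s_{i'}$. In particular,
$\|x^*-\ox\|\le\rho+2s_i\le4\rho$. Finally, each run either fails or reaches
$r(z^l)\le\varepsilon$ by the step $l=\lceil\log_2\log_2(2/\varepsilon)\rceil$.
\end{proof}

\begin{corollary}\label{cor}
Condition \eqref{joint}, and hence the conclusion of Theorem \ref{thm-alg}, holds
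in each of the following cases.
\begin{itemize}
\item[(a)] Some multiplier at $\ox$ is noncritical.
\item[(b)] $\K$ is $C^2$-cone reducible, and pseudo-isolated calmness (in
 particular, strong calmness) holds at some KKT point $(\ox,\lambda)$.
\item[(c)] $\K$ is $C^2$-cone reducible, and for every nonzero $\xi$ with
 $A\xi\in\mathcal{T}_\K(y)$ and $\ip{\nabla f(\ox)}{\xi}=0$ there is
 $\lambda\in\M(\ox)$ such that
 \begin{equation}\label{sosc}
  \ip{\xi}{H_\lambda\xi}-\sigma\big(\lambda,\mathcal{T}^2_\K(y,A\xi)\big)>0.
 \end{equation}
 Here $\sigma$ is the support function and $\mathcal{T}^2_\K$ is the
 second-order tangent set.
\end{itemize}
\end{corollary}
\begin{proof}
Case (a) is immediate, and (b) implies (a) by \cite[Proposition 4.1]{LP19}. For
(c), by \cite[Lemma 2.3]{LP19} every solution of \eqref{lin} satisfies
$A\xi\in\mathcal{T}_\K(y)\cap\lambda^\perp$ and
$\ip{A\xi}{\eta}=-\sigma(\lambda,\mathcal{T}^2_\K(y,A\xi))$. Hence
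$\ip{\nabla f(\ox)}{\xi}=0$, and the left side of \eqref{sosc} equals
$\ip{\xi}{H_\lambda\xi+A^*\eta}=0$. For $\xi\ne0$ this cannot happen for all
$\lambda\in\M(\ox)$.
\end{proof}

\begin{remark}\rm
{\bf(a)} Under Robinson's constraint qualification, case (c) is equivalent to
quadratic growth at $\ox$ \cite[Theorem 3.137]{BS00}. The proofs in this section
require only locally Lipschitz second derivatives of $F$.

\smallskip\noindent
{\bf(b)} In nonlinear programming a regular system as in Theorem \ref{thm-reg}
can be written down. Take the active constraints and those minors of the matrix
$[\nabla f(x),\nabla g_1(x),\nabla g_2(x),\ldots]$ that vanish at $\ox$. To see
this, fix $\lambda\in\M(\ox)$ and let $W(x)$ consist of $\nabla f(x)$ and the
gradients of the equalities and of the inequalities with $\lambda_i\ne0$. If the
derivatives of the chosen minors vanish along $\xi$, then $W'(\ox)\xi$ is tangent
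to the matrices with the rank of $W(\ox)$. It therefore maps $\ker W(\ox)$ into
the range of $W(\ox)$, and so $H_\lambda\xi$ lies in that range. If $\xi$ is also
orthogonal to the active gradients, then $\xi\in\D(\lambda)$. An explicit error
bound for semidefinite programming is given in the Appendix.
\end{remark}

\begin{example}\label{ex1}\rm
Minimize $x_1+x_2x_3$ subject to ${\rm diag}(x_1,x_2)\in\mathbb{S}^2_+$. At
$\ox=0$ the only multiplier is $\ol={\rm diag}(-1,0)$. It is critical, since
$\xi=(0,0,1)$ and $\eta={\rm diag}(0,-1)$ solve \eqref{lin}. Pseudo-isolated
calmness fails, because
\begin{equation}\label{curve}
 x=(0,0,s^2),\qquad \lambda=-\begin{pmatrix}1&s\\ s&s^2\end{pmatrix}
\end{equation}
is a KKT point for every $s$. However, by \eqref{twosided} a reversible direction
has $\xi_1=\xi_2=0$ and $\xi_3=-\eta_{22}=0$. So Theorem \ref{thm-alg} applies,
and it still applies after any smooth terms of order $O(\|x\|^3)$ are added to
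$f$ and $g$.
\end{example}

\begin{example}\rm
Minimize $x_1x_2$ subject to $x_1x_3=0$. At $\ox=0$ every $\lambda\in\R$ is a
multiplier, and $\D(\lambda)=\R(0,\lambda,-1)$. All multipliers are critical, yet
\eqref{joint} holds.
\end{example}

\section{Lower bounds and the exact complexity}\label{sec4}

In this section $\K$ is any closed convex cone. We fix a reference problem $F$
with stationary point $\ox=0$, and its datum $\dd$ for a set
$\Lambda\subseteq\M(0)$. The first step is to find a problem with the same datum
in which the directions of $\E(\Lambda)$ are unconstrained.

Let $\mathbb{U}$ be a subspace of $\E(\Lambda)$. Using a basis of $\mathbb{U}$,
choose a linear map $u\mapsto U_u=(T_u,\nu_u)\in\mathfrak{g}\times\K^\perp$ with
\begin{equation}\label{Tu}
 Au=T_uy,\qquad H_\lambda u=A^*(T_u^*\lambda+\nu_u)
 \qquad(u\in\mathbb{U},\ \lambda\in\Lambda).
\end{equation}
Write $x=u+v$ with $u\in\mathbb{U}$ and $v\in\mathbb{U}^\perp$. For
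$\phi\in C^\infty(\mathbb{U})$ define
\begin{equation}\label{split}
 F_\phi(x):=e^{U_u}F(v)+(\phi(u),0).
\end{equation}

\begin{lemma}\label{lem-split}
\begin{itemize}
\item[(a)] If $w\in\mathbb{U}$, $\nabla\phi(w)=0$ and $\nabla^2\phi(w)=0$, then
 $w$ is a stationary point of $F_\phi$ with datum $\Theta_w\dd$, where
 $\Theta_w(x):=e^{U_{w+u}}e^{-U_u}$. This rescaling is constant if
 $\dim\mathbb{U}=1$.
\item[(b)] Every stationary point $x=u+v$ of $F_\phi$ has $\nabla\phi(u)=0$.
 Moreover, there is $C_0>0$ independent of $\phi$ such that the residual of
 $F_\phi$ satisfies $\|\nabla\phi(u)\|\le C_0r(x)$ whenever $x\in\mathbb{B}$ and
 $r(x)\le1$.
\item[(c)] If $0$ is a strict local minimizer of $F$ and $w$ is a strict local
 minimizer of $\phi$, then $w$ is a strict local minimizer of $F_\phi$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(a)} Consider first $F_0$, which corresponds to $\phi=0$. We have
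\[
 F_0(x)=F(v)+U_uF(0)+U_uF'(0)v+\tfrac12U_u^2F(0)+O(\|x\|^3),
\]
and $U_uF(0)=(0,T_uy)=(0,Au)$. So the constraint mapping of $F_0$ is
$y+Ax+O(\|x\|^2)$. For $\lambda\in\Lambda$ we have
$\ip{(1,\lambda)}{U_u(t,z)}=\ip{T_u^*\lambda+\nu_u}{z}$. By \eqref{lyap} and
\eqref{Tu}, the Lagrangian of $F_0$ at $\lambda$ is therefore
\[
 L(v,\lambda)+\ip{H_\lambda u}{v}+\tfrac12\ip{H_\lambda u}{u}+O(\|x\|^3)
 =L(0,\lambda)+\tfrac12\ip{H_\lambda x}{x}+O(\|x\|^3).
\]
Thus $F_0$ has the datum $\dd$ at $0$. Since
\[
 F_\phi(w+x)=\Theta_w(x)F_0(x)+(\phi(w+u),0),
\]
the claim follows from Lemma \ref{lem-rescale}. If $\dim\mathbb{U}=1$, the maps
$U_u$ commute and $\Theta_w\equiv e^{U_w}$.

\medskip\noindent
{\bf(b)} Let $L_\phi$ be the Lagrangian of $F_\phi$, and let $g_0$ be its
constraint mapping, which does not depend on $\phi$. Given $(x,\lambda)$, put
\[
 b:=g_0(x)-\Pi_\K(g_0(x)+\lambda),\qquad \mu:=\lambda+b,\qquad
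 \zeta:=F_0(x)-(0,b).
\]
Then $\mu\in\NK(g_0(x)-b)$. For $u'\in\mathbb{U}$,
\[
 L_\phi(u'+v,\mu)=\phi(u')+\ip{(1,\mu)}{e^{U_{u'}}e^{-U_u}\zeta}
 +\ip{(1,\mu)}{e^{U_{u'}}e^{-U_u}(0,b)}.
\]
By \eqref{max}, the middle term is maximal at $u'=u$, so its gradient vanishes
there. Consequently
\[
 \|\nabla\phi(u)\|\le\|\nabla_xL_\phi(x,\lambda)\|+\|g_0'(x)\|\,\|b\|
 +C(u)(1+\|\mu\|)\|b\|,
\]
where $C(\cdot)$ is locally bounded and independent of $\phi$. Both assertions
follow.

\medskip\noindent
{\bf(c)} The feasible set of $F_\phi$ is $\{u+v:g(v)\in\K\}$, and on this set the
objective equals $f(v)+\phi(u)$.
\end{proof}

The neighborhood in a local convergence theorem may depend on the problem. To
rule out such a theorem, we need a single problem on which the method is slow from
starting points arbitrarily close to the solution. We obtain it by choosing
$\phi$ at random.

\begin{theorem}\label{thm-slow}
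Suppose that $\E(\Lambda)\ne\{0\}$. Let countably many methods and countably many
starting pairs be given.
\begin{itemize}
\item[(a)] There is a $C^\infty$ problem with a stationary point $w$ whose datum
 is a constant rescaling of $\dd$, on which each of these methods, from each of
 these starts, has $e_k\ge k^{-6}$ for all large $k$.
\item[(b)] If $0$ is a strict local minimizer of $F$, the same holds with the
 bound $e_k\ge2^{-18k}$ and with $w$ a strict local minimizer.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mathbb{U}\subseteq\E(\Lambda)$ be a line, identified isometrically with
$\R$. In each part we construct a random function $\phi$ whose only stationary
point is $w$, with $\phi''(w)=0$. By Lemma \ref{lem-split}, $F_\phi$ then has the
required datum at $w$, and
\begin{equation}\label{ek}
 e_k\ge\min_{l\le k}|u^l-w|,
\end{equation}
where $u^l$ is the $\mathbb{U}$-component of $x^l$. A countable union of null
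sets is null, so it suffices to prove the bound almost surely for one method and
one start.

\medskip\noindent
{\bf(a)} Put $h_i:=2^{-2^{i+2}}$, so that $h_{i+1}=h_i^2$, and put
$n_i:=1/(8h_i)$. Let $w_0:=0$ and $w_{i+1}:=w_i+3a_ih_{i+1}$, where the $a_i$ are
independent and uniform on $\{0,\ldots,n_i-1\}$. Set $I_i:=[w_i-h_i,w_i+h_i]$.
Given $w_i$, the $n_i$ candidates for $I_{i+1}$ are disjoint and lie in
$(w_i-h_i/2,w_i+h_i/2)$. Let $w:=\lim_iw_i$.

Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta(s)=0$ for
$|s|\le1/2$ and $\theta(s)=s$ for $|s|\ge1$. Define
\[
 \tau_i(u):=w_i+h_i\,\theta\Big(\frac{u-w_i}{h_i}\Big),\qquad
 \phi(u):=\sum_{i\ge0}h_i^{i+1}\tau_i(u).
\]
The series converges locally uniformly with all its derivatives. Each $\tau_i$ is
nondecreasing, is constant near $w$, and equals $u$ outside $I_i$. Hence
$\phi'(w)=\phi''(w)=0$ and $\phi'(u)>0$ for $u\ne w$.

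Let $\phi_i$ be obtained from $\phi$ by replacing $\tau_l(u)$ by $u$ for all
$l>i$. It depends only on $w_0,\ldots,w_i$, and it agrees with $\phi$ outside
$I_{i+1}$. Put $k_i:=h_i^{-3/4}$ and run the method on $F_{\phi_i}$. The
$\mathbb{U}$-components of its first $k_i$ points meet at most $k_i$ of the
candidates for $I_{i+1}$. If the actual interval is not among them, the run on
$F_\phi$ has the same first $k_i$ points. For the run on $F_\phi$ we thus obtain
\[
 \mathbb{P}\big(u^l\in I_{i+1}\ \text{for some}\ l<k_i\big)\le k_i/n_i=8h_i^{1/4}.
\]
By the Borel--Cantelli lemma, almost surely this event occurs for only finitely
many $i$. Points outside $I_{i+1}$ are at distance at least $h_{i+1}/2$ from $w$.
So for large $i$ and $k_{i-1}\le k<k_i$, inequality \eqref{ek} gives
\[
 e_k\ge\tfrac12h_{i+1}=\tfrac12k_{i-1}^{-16/3}\ge k^{-6}.
\]

\noindent
{\bf(b)} Let $\omega_1,\omega_2,\ldots$ be independent uniform signs, and put
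$c_i:=\sum_{l\le i}\omega_l4^{-l}$ and $w:=\lim_ic_i$. Then $|w|\le1/3$ and
$|w-c_i|\le4^{-i}/3$. Take $C^\infty$ functions $\chi_0,\chi$ that vanish on
$[0,1]$, with $\chi_0'>0$ on $(1,\infty)$, $\chi'>0$ on $(1,7)$ and $\chi=1$ on
$[7,\infty)$. Define the $C^\infty$ function
\[
 \phi(u):=\chi_0(|u|)+\sum_{i\ge1}2^{-i^2}\chi\big(4^i|u-c_i|\big).
\]
Each term vanishes near $w$, is nonincreasing to the left of $w$, and is
nondecreasing to the right. For $u\ne w$ some term has a nonzero derivative: the
first if $|u-w|>3/2$, and otherwise the one with $4^i|u-w|\in(3/2,6]$. Thus $w$ is
the strict minimizer and the only stationary point of $\phi$, and $\phi''(w)=0$.
By Lemma \ref{lem-split}(c), it is a strict local minimizer of $F_\phi$.

For $m\ge1$, call $u$ \emph{$m$-close} if $|u-w|\le8\cdot4^{-m}$. We use two
observations.
\begin{itemize}
\item[(i)] If $u$ is not $m$-close, the terms with $i\ge m$ equal $2^{-i^2}$ near
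 $u$. So $\phi$ is determined near $u$ by $\omega_1,\ldots,\omega_{m-1}$.
\item[(ii)] If $u$ is $m$-close, then $4^mc_m$ is an odd integer within $25/3$ of
 $4^mu$. Given $u$, this leaves at most nine possibilities for
 $(\omega_1,\ldots,\omega_m)$.
\end{itemize}
Suppose that one of $u^0,\ldots,u^k$ is $9k$-close, and let $u^l$ be the first.
For $i<l$, let $m_i$ be the least $m\ge1$ such that none of $u^0,\ldots,u^i$ is
$m$-close, and put $m_{-1}:=1$. Then $1\le m_0\le\cdots\le m_{l-1}\le9k$. There
are at most $(k+1)\binom{10k}{k}$ choices for $l$ and this sequence. Fix one.

We claim that for $0\le i\le l$ there are at most $9^i$ possibilities for the
points $x^0,\ldots,x^i$ together with the first $m_{i-1}-1$ signs. This is clear
for $i=0$. Let $i<l$. If $m_i=m_{i-1}$, no further signs are needed. If
$m_i>m_{i-1}$, then $u^i$ is $(m_i-1)$-close, and (ii) leaves at most nine
possibilities for the first $m_i-1$ signs. By (i), these signs determine the
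evaluations at $x^0,\ldots,x^i$, and hence $x^{i+1}$. This proves the claim.

Applying (ii) to $u^l$ leaves at most $9^{l+1}$ possibilities for the first $9k$
signs. Since $\binom{10k}{k}\le(10e)^k$, the probability that one of
$u^0,\ldots,u^k$ is $9k$-close is at most
\[
 (k+1)(10e)^k\,9^{k+1}\,2^{-9k}\le9(k+1)2^{-k}.
\]
The Borel--Cantelli lemma and \eqref{ek} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
``(a)$\Longrightarrow$(b).'' Standard cones are semialgebraic, and
$\D(\ol)=\{0\}$ implies \eqref{joint}. Apply Theorem \ref{thm-alg}.

\smallskip\noindent
``(b)$\Longrightarrow$(c).'' This is clear.

\smallskip\noindent
``(c)$\Longrightarrow$(a).'' Suppose that a datum in $\mathscr{C}$ has
$\D(\ol)\ne\{0\}$. By Proposition \ref{prop-DE}(b), $\E(\{\ol\})\ne\{0\}$. Apply
Theorem \ref{thm-slow}(a) to the method in (c) and a countable dense set of
starting pairs. By the invariance of $\mathscr{C}$, the resulting problem has a
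KKT point with datum in $\mathscr{C}$. Every neighborhood of that point contains
a start from which $e_k\ge k^{-6}$ for all large $k$. This contradicts (c).
\end{proof}

\begin{remark}\rm
For equality constraints, Proposition \ref{prop-DE}(a) allows the same proof with
$\Lambda=\M(\ox)$. Thus Theorem \ref{main} extends to conditions that involve the
Hessians at all multipliers, with (a) replaced by \eqref{joint}. The obstruction
to fast convergence is then a nonzero direction that is critical for every
multiplier. The existence of a critical multiplier is not an obstruction, and
neither is the criticality of all of them.
\end{remark}

We now determine the cost of reaching a small residual. Let $\Lambda$ be finite.
This is no restriction on $\E(\Lambda)$, which depends only on the affine hull of
$\Lambda$. Put $R:=1+\max_{\lambda\in\Lambda}\|\lambda\|$ and fix an integer
$p\ge2$. Let $\mathscr{P}(M,\delta)$ be the class of problems $\widetilde F$ such
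that
\begin{itemize}
\item the derivatives of $\widetilde F$ of orders $0,\ldots,p+1$ are bounded by
 $M$ on $\mathbb{B}$;
\item $\widetilde F$ has a stationary point $\widetilde x\in\delta\mathbb{B}$
 with datum $\Theta\dd$, for a rescaling satisfying
 $\|\Theta(0)-I\|+\|\Theta'(0)\|+\|\Theta''(0)\|\le\delta$.
\end{itemize}
Let $N(\varepsilon)$ be the least $k$ for which some method, started at $x^0=0$,
produces on every problem of this class a point $x^l\in\mathbb{B}$ with $l\le k$
and $r(x^l)\le\varepsilon$.

\begin{theorem}\label{thm-comp}
Let $d:=\dim\E(\Lambda)$. For every sufficiently large $M$ there is $\delta_0>0$
such that, for each $\delta\in(0,\delta_0]$, there are $c,C>0$ with
\[
 N(\varepsilon)\le C\log\log(1/\varepsilon)\ \ \text{if}\ d=0,\qquad
 c\,\varepsilon^{-d/p}\le N(\varepsilon)\le C\varepsilon^{-d/p}\ \ \text{if}\ d\ge1,
\]
for all small $\varepsilon>0$. If $\K$ is standard and $\Lambda=\{\ol\}$, then
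$d=\dim\D(\ol)$.
\end{theorem}
\begin{proof}
The last assertion is Proposition \ref{prop-DE}(b). Write $\E:=\E(\Lambda)$ and
$n:=\dim\X$.

\medskip\noindent
{\bf Step 1: the lower bound.} Let $d\ge1$ and use \eqref{split} with
$\mathbb{U}=\E$. Fix a unit vector $a\in\E$ and a $C^\infty$ function $\beta$ on
$\E$, supported in the unit ball, with $\beta(s)=\ip{a}{s}$ near $0$. With
$h:=(2C_0\varepsilon)^{1/p}\le1$, put
\[
 \psi(u):=h^p\ip{a}{u},\qquad
 \phi_w(u):=\psi(u)-h^{p+1}\beta\Big(\frac{u-w}{h}\Big).
\]
The function $\phi_w$ is constant near $w$, and its derivatives up to order $p+1$
are bounded on the unit ball uniformly in $h$ and $w$. The rescaling $\Theta_w$
depends smoothly on $w$ and equals $I$ for $w=0$. By Lemma \ref{lem-split}(a),
there is therefore $c_1>0$ such that $F_{\phi_w}\in\mathscr{P}(M,\delta)$ for
$\|w\|\le c_1\delta$, provided that $M$ is large and $\delta\le1$.

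By Lemma \ref{lem-split}(b), a point $x\in\mathbb{B}$ whose residual for
$F_{\phi_w}$ is at most $\varepsilon$ has $\|\nabla\phi_w(u)\|\le h^p/2$. This
forces $\|u-w\|\le h$. Choose $m\ge c_2(\delta/h)^d$ admissible centers $w$ whose
closed $h$-balls in $\E$ are disjoint, and run any method on $F_\psi$. If $k+1<m$,
one of these balls contains none of $u^0,\ldots,u^k$. On the corresponding problem
$F_{\phi_w}$ the method generates the same points $x^0,\ldots,x^k$, and all of
them fail. Hence $N(\varepsilon)\ge m-1$.

\medskip\noindent
{\bf Step 2: a system of $n-d$ regular equations.} The first-order jets at $0$ of
rescalings form a Lie group, which acts smoothly on $\mathbb{J}$ through
$F\mapsto\Theta F$. An orbit map has constant rank. So a small neighborhood of the
identity carries $\bar v:=j(0)$ onto a submanifold, which near $\bar v$ is the
zero set of a smooth submersion $P$. Differentiating the action, and using
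$y\perp\K^\perp$, we find its tangent space
\[
 \mathbb{T}:=\ker P'(\bar v)=\big\{(A^*\nu,\ Ty,\ TA+S(\cdot)y):\
 \nu\in\K^\perp,\ T\in\mathfrak{g},\ S\in\mathcal{L}(\X,\mathfrak{g})\big\}.
\]
Define linear maps on $\mathbb{J}$ and $\X$ by
\[
 \pi(\dot c,\dot y,\dot A):=\big(\dot y,(\dot c+\dot A^*\lambda)_{\lambda\in\Lambda}\big),
 \qquad B\xi:=\big(A\xi,(H_\lambda\xi)_{\lambda\in\Lambda}\big).
\]
By \eqref{lyap}, $\pi\mathbb{T}$ consists of the vectors
$(Ty,(A^*(T^*\lambda+\nu))_{\lambda\in\Lambda})$. Thus $B^{-1}(\pi\mathbb{T})=\E$.
It follows that there is a linear map $W$ with $W\pi\mathbb{T}=\{0\}$ and
$WB=\Pi_{\E^\perp}$. Since $W\pi$ vanishes on $\ker P'(\bar v)$, there is a linear
map $Z$ with $ZP'(\bar v)=W\pi$. Both may be taken with values in $\E^\perp$.

For $\widetilde F\in\mathscr{P}(M,\delta)$ with jet map $\widetilde\jmath$, put
$\Psi:=ZP\circ\widetilde\jmath$ on $2\sqrt n\,\delta\mathbb{B}$. A datum determines
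the gradient of the objective, so $\widetilde\jmath(\widetilde x)$ is the jet of
$\Theta F$ at $0$. For small $\delta$, the map $\Psi$ is therefore well defined and
$\Psi(\widetilde x)=0$. By Lemma \ref{lem-rescale}, $\Theta\dd$ differs from $\dd$
by $O(\delta)$. With the bound $M$, this gives
\[
 \widetilde\jmath(x)=\bar v+O(\delta),\qquad \pi\widetilde\jmath\,'(x)=B+O(\delta),
\]
uniformly on the ball and over the class. Hence, for small $\delta$,
\begin{equation}\label{Psi}
 \|\Psi'(x)-\Pi_{\E^\perp}\|\le\tfrac12\qquad\text{on}\ 2\sqrt n\,\delta\mathbb{B}.
\end{equation}
Moreover $\Psi''$ is uniformly bounded, and $r(\widetilde x)=0$ by the choice of
$R$. If $d=0$ and $\delta$ is small, Newton's method for $\Psi$, started at $0$,
converges quadratically to $\widetilde x$ with uniform constants. This proves the
first bound.

\medskip\noindent
{\bf Step 3: the upper bound for $d\ge1$.} Use orthonormal coordinates adapted to
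$\E\oplus\E^\perp$ and subdivide $[-\delta,\delta]^n$ dyadically. A cube of side
$h$ and center $z$ is kept if $\|\Psi(z)\|\le\sqrt n\,h$, and only the children of
kept cubes are examined.

By \eqref{Psi}, $\Psi$ is Lipschitz with constant $2$. So a cube containing
$\widetilde x$ is kept at every level. Also
$\|\Psi(z)-\Psi(z')\|\ge\|z-z'\|/2$ when $z-z'\in\E^\perp$. Two kept centers with
the same $\E$-component are therefore at most $4\sqrt n\,h$ apart, and only
$O(h^{-d})$ cubes of side $h$ are kept. Summing a geometric series, we reach side
$h$ with $O(h^{-d})$ evaluations.

On each kept cube of side $h$, replace $\widetilde F$ by its Taylor polynomial of
degree $p$ at the center, and let $\widehat r$ be the residual of this model. Then
$|\widehat r-r|\le C_1h^p$ on the cube. Stop at the first level with
$C_1h^p\le\varepsilon/2$, and return a point $x$ that minimizes $\widehat r$ over
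all kept cubes. Then
\[
 r(x)\le\widehat r(x)+\varepsilon/2\le\widehat r(\widetilde x)+\varepsilon/2\le\varepsilon,
\]
and $O(\varepsilon^{-d/p})$ evaluations have been used.
\end{proof}

\section{Conclusions}

For nonlinear, second-order cone and semidefinite programming, the absence of
nonzero reversible directions is the weakest second-order condition that
guarantees fast local convergence. Under it, one method converges quadratically,
whether or not strong calmness holds. Without it, linear convergence cannot be
guaranteed, and the dimension of the space of reversible directions determines
the exponent of the evaluation complexity.

Two questions remain. One is whether, for semidefinite programs, the threshold can
be reached with polynomial work per iteration. The other concerns conditions on
several multipliers when $\K\ne\{0\}$. Theorem \ref{thm-comp} covers that case, but
its method depends on the datum, and we have a method independent of the datum
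only under \eqref{joint}.

\bigskip\noindent
{\bf\large Appendix}

\medskip
For $\K=\mathbb{S}^m_+$ and a single multiplier, the polynomials of Section
\ref{sec3} can be replaced by three rank conditions. Let $(\ox,\ol)$ be a KKT point
and put $\overline w:=(y,\ol)$. Let $\mathcal{W}$ be the set of pairs
$w=(z,\mu)\in{\rm gph}\,\NK$ with ${\rm rank}\,z={\rm rank}\,y$ and
${\rm rank}\,\mu={\rm rank}\,\ol$. It is an analytic manifold, parametrized by the
matrices $z+\mu$ of fixed inertia. Define
\[
 \Delta(x,w):=(\nabla_xL(x,\mu),\ g(x)-z).
\]
This is the perturbation $(a,b)$ for which $(x,\mu)$ is a KKT point with slack
$z$. Let $\varrho$ be the rank of the derivative of $\Delta(\ox,\cdot)$ along
$\mathcal{W}$ at $\overline w$. Let $\varsigma(x,w)$ be the $(\varrho+1)$st largest
singular value of the derivative of $\Delta(x,\cdot)$ along $\mathcal{W}$ at $w$,
or zero if there is none.

\begin{aproposition}
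If $\D(\ol)=\{0\}$, there is $\kappa>0$ such that
\[
 \|x-\ox\|\le\kappa\big(\|\Delta(x,w)\|+\varsigma(x,w)\big)
 \qquad\text{for all $(x,w)\in\X\times\mathcal{W}$ near $(\ox,\overline w)$}.
\]
\end{aproposition}
\begin{proof}
Let $Q$ be the projection onto the orthogonal complement of the range of the
derivative that defines $\varrho$. The map $(I-Q)\Delta(\ox,\cdot)$ is a submersion
onto that range at $\overline w$. So there are analytic coordinates $(t,s)$ on
$\mathcal{W}$, centered at $\overline w$, in which
\[
 (I-Q)\Delta(\ox,w)=t,\qquad Q\Delta(\ox,w)=\psi(t,s),\qquad
 \psi(0)=0,\quad\psi'(0)=0.
\]
The Jacobian of $(t,\psi(t,s))$ becomes ${\rm diag}(I,\partial_s\psi)$ after
multiplication by a matrix close to the identity. Hence
$\|\partial_s\psi(t,s)\|\le C\varsigma(\ox,w)$.

The Bochnak--\L{}ojasiewicz inequality \cite{BL71} states that a real analytic
function $h$ with $h(0)=0$ satisfies $|h(s)|\le2\|s\|\,\|\nabla h(s)\|$ near $0$.
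Apply it to the components of $\psi(0,\cdot)$. As $(x,w)\to(\ox,\overline w)$, we
get
\[
 \|\psi(t,s)\|\le\|\psi(0,s)\|+o(1)\|t\|\le o(1)\big(\varsigma(\ox,w)+\|t\|\big).
\]
Put $\xi:=x-\ox$. Then $\varsigma(\ox,w)\le\varsigma(x,w)+C\|\xi\|$,
$\|t\|\le\|\Delta(x,w)\|+C\|\xi\|$, and
\[
 Q\Delta(x,w)=\psi(t,s)+Q(H_{\ol}\xi,A\xi)+o(1)\|\xi\|.
\]
It remains to show that $\xi\mapsto Q(H_{\ol}\xi,A\xi)$ is injective. If it
vanishes at $\xi$, there is a tangent vector $(A\xi,\eta)$ to $\mathcal{W}$ at
$\overline w$ with $H_{\ol}\xi+A^*\eta=0$. Since $\mathcal{W}$ is a manifold
contained in ${\rm gph}\,\NK$, this gives $\xi\in\D(\ol)=\{0\}$.
\end{proof}

Thus the pseudo-isolated calmness of \cite{LP19} holds, with no further assumption,
along perturbed KKT points that preserve the three ranks. The third rank cannot be
omitted, since the curve \eqref{curve} preserves the first two.

\begin{thebibliography}{99}

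\bibitem{An02} M. Anitescu, A superlinearly convergent sequential quadratically
constrained quadratic programming algorithm for degenerate nonlinear programming,
SIAM J. Optim. 12 (2002), 949--978.

\bibitem{BDFL26} C. Bao, C. Ding, F. Feng and J. Li, Stratification for nonlinear
semidefinite programming, arXiv:2601.08362, 2026.

\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry,
Springer, 1998.

\bibitem{BL71} J. Bochnak and S. \L{}ojasiewicz, A converse of the Kuiper--Kuo
theorem, in Proceedings of Liverpool Singularities Symposium I, Lecture Notes in
Math. 192, Springer, 1971, 254--261.

\bibitem{BS00} J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization
Problems, Springer, 2000.

\bibitem{DIL16} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing
behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513--534.

\bibitem{FDL24} F. Feng, C. Ding and X. Li, A quadratically convergent semismooth
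Newton method for nonlinear semidefinite programming without generalized Jacobian
regularity, arXiv:2402.13814, 2024.

\bibitem{FS10} D. Fern\'andez and M. Solodov, Stabilized sequential quadratic
programming for optimization and a stabilized Newton-type method for variational
problems, Math. Program. 125 (2010), 47--73.

\bibitem{FHIS16} A. Fischer, M. Herrich, A. F. Izmailov and M. V. Solodov,
Convergence conditions for Newton-type methods applied to complementarity systems
with nonisolated solutions, Comput. Optim. Appl. 63 (2016), 425--459.

\bibitem{GT14} M. S. Gowda and J. Tao, On the bilinearity rank of a proper cone and
Lyapunov-like transformations, Math. Program. 147 (2014), 155--170.

\bibitem{Ha99} W. W. Hager, Stabilized sequential quadratic programming, Comput.
Optim. Appl. 12 (1999), 253--273.

\bibitem{IS04} A. F. Izmailov and M. V. Solodov, Newton-type methods for
optimization problems without constraint qualifications, SIAM J. Optim. 15 (2004),
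210--228.

\bibitem{IS12} A. F. Izmailov and M. V. Solodov, Stabilized SQP revisited, Math.
Program. 133 (2012), 93--120.

\bibitem{IS15} A. F. Izmailov and M. V. Solodov, Critical Lagrange multipliers: what
we currently know about them, how they spoil our lives, and what we can do about
it, TOP 23 (2015), 1--26.

\bibitem{JJT00} H. Th. Jongen, P. Jonker and F. Twilt, Nonlinear Optimization in
Finite Dimensions, Kluwer, 2000.

\bibitem{LVZ06} A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation
for isolated singularities of polynomial systems, Theoret. Comput. Sci. 359 (2006),
111--122.

\bibitem{LP19} Y. Liu and S. Pan, Strong calmness of perturbed KKT system for a
class of conic programming with degenerate solutions, Optimization 68 (2019),
1131--1156. Statement numbers refer to arXiv:1802.01277.

\bibitem{MMS19} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Stability of KKT
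systems and superlinear convergence of the SQP method under parabolic regularity,
arXiv:1910.06894, 2019.

\bibitem{MS19} B. S. Mordukhovich and M. E. Sarabi, Criticality of Lagrange
multipliers in variational systems, SIAM J. Optim. 29 (2019), 1524--1557.

\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method
Efficiency in Optimization, Wiley, 1983.

\bibitem{Si82} K. Sikorski, Bisection is optimal, Numer. Math. 40 (1982), 111--117.

\bibitem{ST90} K. Sikorski and G. M. Trojan, Asymptotic near optimality of the
bisection method, Numer. Math. 57 (1990), 421--433.

\bibitem{Wr98} S. J. Wright, Superlinear convergence of a stabilized SQP method to a
degenerate solution, Comput. Optim. Appl. 11 (1998), 253--275.

\bibitem{Wr05} S. J. Wright, An algorithm for degenerate nonlinear programming with
rapid local convergence, SIAM J. Optim. 15 (2005), 673--696.

\bibitem{YF01} N. Yamashita and M. Fukushima, On the rate of convergence of the
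Levenberg--Marquardt method, Computing Suppl. 15 (2001), 239--249.

\end{thebibliography}
\end{document}
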